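\documentclass[10pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\fp}{\mathfrak p}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\ls}{\langle s\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title[Confidence intervals accurate to every order]{Confidence intervals accurate to every order for stationary GARCH processes with heavy tails}
\author{Claude}
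\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a stationary GARCH($p,q$) process $(X_n)_{n\in\mathbb Z}$ with a finite fourth moment and, for example, normal, Student or Pareto innovations. Its high moments are infinite. Under mild conditions on the coefficients we construct a randomized confidence interval for $\mu=\E X_0^2$ whose endpoints agree with those of the normal interval up to $o_P(n^{-1/2})$, and whose coverage error is $O(n^{-A})$ for every $A$. The construction uses no knowledge of the model or of the innovation law. It applies to the mean of any stationary sequence with geometrically decaying dependence and more than two moments. If the marginal tails have an expansion in unknown powers with remainder $O(y^{-\gamma})$, the coverage error is at most $n^{2-\gamma}$ up to logarithms, and this exponent is optimal.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

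GARCH processes are the standard models for the volatility of financial returns, and their variance is the level to which volatility forecasts revert. We fix the following notation. Let $(\xi_n)_{n\in\mathbb Z}$ be i.i.d.\ with $\E\xi_0=0$ and $\E\xi_0^2=1$, and let $a_0>0$ and $a_1,\dots,a_p,b_1,\dots,b_q\ge0$. A stationary GARCH($p,q$) process is a solution of
\begin{equation}\label{eq:garch}
X_n=\sigma_n\xi_n,\qquad \sigma_n^2=a_0+\sum_{i=1}^pa_iX_{n-i}^2+\sum_{j=1}^qb_j\sigma_{n-j}^2
\end{equation}
in which $\sigma_n>0$ is a fixed function of $\xi_{n-1},\xi_{n-2},\dots$. We write
$$Y_i=X_i^2,\qquad \mu=\E Y_0,\qquad \bar Y_n=\frac1n\sum_{i=1}^nY_i,\qquad \tau^2=\sum_{k\in\mathbb Z}\Cov(Y_0,Y_k).$$

If $\E X_0^4<\infty$, then $\sqrt n(\bar Y_n-\mu)$ is asymptotically normal (see Berkes et al.\ \cite{BHH} for $p=q=1$). This gives the normal interval $\bar Y_n\pm z\tau/\sqrt n$ of level $1-\alpha$, where $z$ is the $(1-\alpha/2)$-quantile of the standard normal law. Taberner-Ortiz and Denker \cite{TD} observed that its coverage is poor for Student and Pareto innovations. Following \cite{DDW} (see also \cite{DDLT}), they resample with stable variables of order $\fp<2$. This raises the coverage in their simulations, but the length grows to the order $n^{1/\fp-1}$, and no bound on the coverage error is given.

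We ask how far the coverage can be repaired without lengthening the interval. The answer is that the error can be removed to every order. For a class of GARCH($p,q$) processes containing all those simulated in \cite{TD}, we construct an interval $I_n$ which is asymptotically equivalent to the normal interval and satisfies
\begin{equation}\label{eq:goal}
\PP(\mu\in I_n)=1-\alpha+O(n^{-A})\qquad\text{for every }A>0.
\end{equation}

The construction has two parts. The first is a resampling step with a small stable variable. For truncated observations it produces a statistic whose law is known, up to a shift by the truncation bias. It rests on the product $\prod_j(1+itx_j)$ of Salem and Zygmund \cite{SZ} and McLeish \cite{McL}, taken with a Poisson number of factors as in the Poisson estimator (see \cite{BPRF}). Randomization was used in a different way to gain accuracy in \cite{NO}.

The second part removes the truncation bias, which is caused by values too large to occur in a typical sample. We show that the bias at level $2^k$ is, to every order, a finite sum of geometric sequences in $k$ with polynomial coefficients. The leading power in the tail is known from \cite{K,G,BDM}. Further terms were obtained for scalar recursions in \cite{CLNP,G}, and we extend the Mellin transform method of \cite{CLNP} to the matrix recursion behind \eqref{eq:garch}. A linear filter which annihilates the geometric sequences can be learned at low levels, where there are many observations, and applied at a high level, where there are none. This is a statistical form of the extrapolation methods of Richardson, Prony and Shanks (see \cite{Sh}). A correction of the mean by one fitted Pareto tail appears in \cite{Pe}.

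The results are stated in Section \ref{sec:2}. Section \ref{sec:3} treats the tails of GARCH processes and Section \ref{sec:4} the resampling step. The interval is defined and analysed in Section \ref{sec:5}, and Section \ref{sec:6} contains the lower bounds.

The interest of \eqref{eq:goal} is that the classical theory pays for each order of accuracy with further moments. This is so for Edgeworth expansions and the bootstrap \cite{H,GK}, and for the recent bounds of order $n^{-1/2}$ for Studentized sums of dependent variables \cite{BE}. Hall and Jing \cite{HJ} showed that this is unavoidable for one-sided intervals if only moments are assumed. A GARCH process with $a_1>0$ and unbounded innovations, even normal ones, has only finitely many moments, because $\E(a_1\xi_0^2+b_1)^s>1$ for large $s$. The work closest to ours is that of M\"uller \cite{M}, who gains a fixed power of $n$ for independent observations with approximately Pareto tails; see Table \ref{tab:1}. The efficient intervals of \cite{RW,RM} have a different aim, namely conservative coverage under a known bound on the tails.

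\begin{table}[ht]
\centering
\begin{tabular}{lll}
Method & Error & Reference\\ \hline
Normal approximation & $n^{-(\kappa-2)/2}$ & \cite[Theorem 1]{M}\\
Bootstrap-$t$ & $n^{-(\kappa-2)/2}$ & \cite[Theorem 1]{M}\\
Extreme value correction & $O(n^{-3(\kappa-2)/(2\kappa)+\epsilon})$ & \cite[Theorem 2]{M}\\
Present method & $O(n^{-A})$ for every $A$ & Theorem \ref{theo:general}\\ \hline
\end{tabular}
\smallskip
\caption{Order of the error in the distributional approximation behind each method, for independent Pareto observations of index $2<\kappa<3$.}\label{tab:1}
\end{table}

\section{Approximations of every order}\label{sec:2}

This section collects the statements, first for GARCH processes and then for general stationary sequences. The interval $I_n=[L_n,U_n]$ is defined in Section \ref{sec:5.1}. It is computed from $Y_1,\dots,Y_n$, the level $\alpha\in(0,1)$ and independent random numbers.

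\begin{definition}\label{def:regular}
A stationary GARCH($p,q$) process is called \emph{regular} if the following hold.
\begin{enumerate}
\item $a_1,b_1>0$, and the polynomials $\sum_{i=1}^pa_iw^i$ and $1-\sum_{j=1}^qb_jw^j$ have no common zero.
\item $\xi_0^2$ has a density $f$, and for every $J>0$ there are finitely many $c_j\in\R$ and $\kappa_j>0$ with
\begin{equation}\label{eq:innov}
\int_1^\infty\Big|f(\eta)-\sum_jc_j\eta^{-\kappa_j-1}\Big|\,\eta^J\,d\eta<\infty.
\end{equation}
\end{enumerate}
\end{definition}

The absence of common zeros is the usual identifiability condition, and it is automatic for $p=q=1$. Condition (2) holds, with an empty sum, for every density with finite moments of all orders. By the binomial series it also holds for standardized Student and Pareto innovations.

\begin{theorem}\label{theo:garch}
Let $(X_n)_{n\in\mathbb Z}$ be a regular GARCH($p,q$) process with $\E X_0^4<\infty$. Then for every $A>0$
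\begin{equation}\label{eq:all}
\PP(\mu<L_n)=\frac\alpha2+O(n^{-A}),\qquad \PP(\mu>U_n)=\frac\alpha2+O(n^{-A}).
\end{equation}
Moreover,
\begin{equation}\label{eq:eff}
\sqrt n(L_n-\bar Y_n)\to-z\tau,\qquad \sqrt n(U_n-\bar Y_n)\to z\tau\qquad\text{in probability.}
\end{equation}
\end{theorem}

The fourth moment can be dropped at a small cost in length.

\begin{theorem}\label{theo:infinite}
For each $\epsilon>0$ there are randomized intervals of non-random length $O(n^{\epsilon-1/2})$ which satisfy \eqref{eq:all} for every $A>0$ and every regular GARCH($p,q$) process with $\E X_0^2<\infty$.
\end{theorem}

Now let $(Y_i)_{i\in\mathbb Z}$ be any real stationary sequence, with $\mu$, $\bar Y_n$ and $\tau^2$ as before. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ which equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Define the truncations and truncated means
$$\psi_k(y)=y\,\chi(2^{-k}|y|),\qquad \mu_k=\E\psi_k(Y_0)\qquad(k\ge1).$$
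We use three conditions, with constants $r>2$, $\gamma>2$ and $M\ge1$.
\begin{itemize}
\item[(M)] $\E|Y_0|^r\le M$ and $\tau^2\ge1/M$.
\item[(D)] $|\Cov(F,G)|\le Me^{-k/M}$ for $k\ge1$, whenever $F$ is a function of finitely many $Y_i$ with $i\le0$, $G$ is a function of finitely many $Y_i$ with $i\ge k$, and both are bounded by $1$ and $1$-Lipschitz in each variable.
\item[(E)] $|\mu_k-\mu-e_k|\le M2^{(1-\gamma)k}$ for $k\ge1$, where $e=(e_k)$ is a real sequence of the form $e_k=\sum_j\pi_j(k)\zeta_j^k$. The sum is finite and may be empty, the $\pi_j$ are non-zero polynomials, and the $\zeta_j$ are distinct complex numbers with $2^{1-\gamma}<|\zeta_j|<1$.
\end{itemize}

\begin{remark}\label{rem:cond}
Condition (D) holds under geometric strong mixing. By Newman's covariance inequality \cite{Ne} it also holds for associated sequences with geometrically decaying covariances.

Condition (E) holds with $e=0$ if $\E|Y_0|^\gamma\le M$, but it does not require this moment. Suppose that $\PP(Y_0>y)$ and $\PP(Y_0<-y)$ are, up to $O(y^{-\gamma})$, finite sums of terms $cy^{-\kappa}(\log y)^l$ with $2<\re\kappa<\gamma$ and integers $l\ge0$. Then (E) follows from
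$$\mu-\mu_k=2^k\int_1^\infty\big(v-v\chi(v)\big)'\,\big[\PP(Y_0>2^kv)-\PP(Y_0<-2^kv)\big]\,dv.$$
Thus Pareto, Student, Fr\'echet and Burr laws with finite variance satisfy (E) for arbitrarily large $\gamma$.
\end{remark}

\begin{theorem}\label{theo:general}
Assume {\rm(M)}, {\rm(D)} and {\rm(E)}, and put $\Delta_n=n^{1-\gamma/2}(\log n)^{9\gamma}$. Then \eqref{eq:eff} holds, and for $n\ge2$
\begin{align*}
|\PP(\mu<L_n)-\alpha/2|+|\PP(\mu>U_n)-\alpha/2|&\le C\Delta_n,\\
|\PP(\mu\in I_n)-(1-\alpha)|&\le C\Delta_n^2.
\end{align*}
The constant $C$ depends on the process only through $r,\gamma,M$ and $e$. The interval depends on none of these.
\end{theorem}

Both exponents are optimal, already for independent observations and in the neighbourhood of every law.

\begin{theorem}\label{theo:lower}
Let $P_0$ be a law on $\R$ with mean $\mu$ and variance $\tau^2\in(0,\infty)$. For $\gamma>2$ and $\delta>0$ let $\mathcal U$ be the set of laws $P$ with mean $\mu$ and $\int(1+|y|)^\gamma\,d|P-P_0|\le\delta$. Let $[L_n,U_n]$ be any possibly randomized intervals which satisfy \eqref{eq:eff} for i.i.d.\ observations from $P_0$. Then there is $c>0$ such that, for i.i.d.\ observations and all large $n$,
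\begin{align*}
\sup_{P\in\mathcal U}|\PP_P(\mu<L_n)-\alpha/2|&\ge cn^{1-\gamma/2},\\
\sup_{P\in\mathcal U}|\PP_P(L_n\le\mu\le U_n)-(1-\alpha)|&\ge cn^{2-\gamma}.
\end{align*}
\end{theorem}

\begin{remark}
If $P_0$ satisfies (M) and (E), where we may take $r\le\gamma$, then for small $\delta$ all laws in $\mathcal U$ do so with the same $e$ and a common $M$. Hence Theorems \ref{theo:general} and \ref{theo:lower} match on $\mathcal U$ up to logarithms. A requirement such as \eqref{eq:eff} is needed to give these statements content, since choosing at random between $\R$ and $\emptyset$ yields exact coverage.

The results are asymptotic. The constants in \eqref{eq:all} depend on the process, and our tuning sequences are chosen to keep the proofs short. We make no claim for the sample sizes simulated in \cite{TD}.
\end{remark}

\section{Tails}\label{sec:3}

The GARCH structure enters only through the following result.

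\begin{proposition}\label{prop:garch}
Let $(X_n)_{n\in\mathbb Z}$ be a regular GARCH($p,q$) process with $\E X_0^2<\infty$. Then $Y_i=X_i^2$ satisfies {\rm(D)}, and it satisfies {\rm(E)} for arbitrarily large $\gamma$, with $M$ and $e$ depending on $\gamma$. If $\E X_0^4<\infty$, it also satisfies {\rm(M)} for some $r>2$.
\end{proposition}

We prove it by continuing $s\mapsto\E Y_0^s$ beyond its domain of convergence. Call a meromorphic function on a vertical strip or half-plane, with values in a Banach space, \emph{tame} if on each closed vertical substrip of finite width it has finitely many poles and grows at most polynomially as $|\im s|\to\infty$.

We shall use the meromorphic Fredholm theorem \cite{RV}: let $T_s$ be a meromorphic family of compact operators on a Banach space, defined on a connected open set, whose principal parts have coefficients of finite rank. If $I-T_s$ is invertible for one $s$, then $(I-T_s)^{-1}$ is meromorphic.

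\subsection{Transfer operators}

Extend the coefficients by zeros, and let $d$ be the largest index with $a_d+b_d>0$. Put $\mathbf a=(a_1,\dots,a_d)$, and for $v\in\R^d$ and $\eta\ge0$ define
$$(\mathbf Bv)_i=v_{i+1}+b_iv_1\quad(v_{d+1}=0),\qquad \mathbf A(\eta)v=\mathbf Bv+\eta v_1\mathbf a.$$
Let $V_{n,1}=\sigma_n^2$ and $V_{n,i}=\sum_{l=i}^d(a_lX_{n+i-1-l}^2+b_l\sigma_{n+i-1-l}^2)$ for $2\le i\le d$. Then $V_n$ is independent of $\xi_n$, and \eqref{eq:garch} gives
\begin{equation}\label{eq:rec}
V_{n+1}=\mathbf A(\xi_n^2)V_n+(a_0,0,\dots,0).
\end{equation}

The vectors $\mathbf a,\mathbf B\mathbf a,\dots,\mathbf B^{d-1}\mathbf a$ form a basis. Otherwise some left eigenvector of $\mathbf B$ would annihilate $\mathbf a$. A left eigenvector with eigenvalue $w$ is a multiple of $(w^{d-1},\dots,w,1)$, and $w^d=\sum_{i=1}^db_iw^{d-i}$. The further equation $\sum_{i=1}^da_iw^{d-i}=0$ contradicts $a_d+b_d>0$ if $w=0$, and Definition \ref{def:regular}(1) if $w\ne0$.

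For $v_1>0$ write $\bar v=(v_2,\dots,v_d)/v_1$. Put $K_{d+1}=0$, $K_i=a_i/a_1+(b_i+K_{i+1})/b_1$ and $K=\prod_{i=2}^d[0,K_i]$. For $d=1$ the set $K$ is a point, $u_2$ below means $0$, and all operators are numbers. Downward induction on $i$ in \eqref{eq:rec} shows that $\bar V_n\in K$. For $u=(u_2,\dots,u_d)\in K$ the vector $v=\mathbf A(\eta)(1,u)$ satisfies
$$v_1=\rho:=u_2+b_1+a_1\eta,\qquad \bar v=\bar{\mathbf a}+\phi(u)/\rho\in K,$$
where $\phi$ is a fixed affine map. For a function $g$ on $(0,\infty)$ define
$$\cP_s^gF(u)=\int_0^\infty\rho^s\,F\big(\bar{\mathbf a}+\phi(u)/\rho\big)\,g(\eta)\,d\eta.$$
The operator $\cP_s=\cP_s^f$ is well defined for $\re s<0$.

\begin{lemma}\label{lem:op}
Let $J\ge1$ and $k>dJ+1$ be integers. Then $\cP_s$ extends to a tame family of operators on $C^k(K)$ in the strip $|\re s|<J$, and $(I-\cP_s)^{-1}$ is tame there as well.
\end{lemma}

\begin{proof}
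Put $\ls=1+|s|$ and $\|F\|_{s,k}=\max_{j\le k}\ls^{-j}\|D^jF\|_\infty$. Take $c_j,\kappa_j$ from \eqref{eq:innov}. Let $s$ range over the strip, at a fixed positive distance from the points $\kappa_j+l$, $l=0,1,\dots$. We say that a family $T_s$ has \emph{principal bound} $c$ if, for some $C'$ and all these $s$,
\begin{align*}
\|T_sF\|_{s,k}&\le c\|F\|_{s,k}+C'\ls^{-1}\|F\|_{s,k-1},\\
\|T_sF\|_{s,k-1}&\le C'\|F\|_{s,k-1}.
\end{align*}
Principal bounds add under sums and multiply under products.

\emph{Step 1.} We have $b_1\le\rho\le C(1+\eta)$, and the $u$-derivatives of $\phi(u)/\rho$ are bounded. By the chain rule $\cP_s^g$ is holomorphic in the strip and has principal bound $C\int(1+\eta)^J|g(\eta)|\,d\eta$, whenever this integral is finite.

\emph{Step 2.} If $g\in C_c^\infty(0,\infty)$, then $(\cP_s^g)^d$ has principal bound $0$. To see this, put $v^{(0)}=(1,u)$, $v^{(i)}=\mathbf A(\eta_i)v^{(i-1)}$ and $t_i=\eta_iv_1^{(i-1)}$. Since $v_1^{(i)}\ge b_1^i$, the triangular map $(\eta_i)\mapsto(t_i)$ is a diffeomorphism of $(0,\infty)^d$. Further,
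$$v^{(d)}=\mathbf B^dv^{(0)}+\sum_{i=1}^dt_i\mathbf B^{d-i}\mathbf a$$
is an invertible affine function of $(t_i)$. So the image of $\prod_ig(\eta_i)\,d\eta_i$ under $(\eta_i)\mapsto v^{(d)}$ has a density $\Theta(u,v)$ which is smooth in $(u,v)$ and has compact support in $\{v_1>0,\ \bar v\in K\}$. Therefore
$$(\cP_s^g)^dF(u)=\int_KF(u')\int_0^\infty t^{s+d-1}\Theta\big(u,t(1,u')\big)\,dt\,du'.$$
An integration by parts shows that the inner integral and its $u$-derivatives are $O(\ls^{-1})$. This proves the claim.

\emph{Step 3.} Let $g(\eta)=\eta^{-\kappa-1}(1-\chi(\eta/R))$, where $\kappa$ is one of the $\kappa_j$ and $R$ is large. We claim that $\cP_s^g$ extends meromorphically to the strip with principal bound $CR^{J-k}$, where $C$ does not depend on $R$. For $\re s<0$ the substitution $y=1/\rho$ gives
\begin{equation}\label{eq:tailop}
\cP_s^gF(u)=\int_0^{y_0}y^{\kappa-s-1}F\big(\bar{\mathbf a}+y\phi(u)\big)\,\omega(y,u)\,dy,\qquad y_0=\frac1{a_1R}.
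\end{equation}
Here $\omega=a_1^\kappa(1-y(u_2+b_1))^{-\kappa-1}(1-\chi(\eta/R))$ is smooth on $[0,y_0]\times K$, is bounded uniformly in $R$, and vanishes near $y=y_0$. Since $\phi$ is affine, a $u$-derivative of \eqref{eq:tailop} of order $j\le k$ is a fixed linear combination of components of
$$\int_0^{y_0}y^{\kappa-s-1+i}\,(D^iF)\big(\bar{\mathbf a}+y\phi(u)\big)\,D_u^{j-i}\omega(y,u)\,dy,\qquad 0\le i\le j.$$
We integrate by parts in $y$. Each integration raises the power of $y$ by one and produces a factor $(s-\kappa-l)^{-1}=O(\ls^{-1})$.

If $i\le k-1$, then $k-1-i$ integrations leave an integral which converges in the whole strip. They bound the term by $C'\ls^i\|F\|_{s,k-1}$, where $C'$ may depend on $R$. This gives the second inequality in the definition of a principal bound, and it settles the terms with $i<j$ in the first.

For $i=j$ we integrate $k-i$ times. The part in which no derivative falls on $\omega$ is at most
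$$C\ls^{j-k}\|D^kF\|_\infty\int_0^{y_0}y^{k-J-1}\,dy\le CR^{J-k}\ls^j\|F\|_{s,k}.$$
The other parts are at most $C'\ls^{j-1}\|F\|_{s,k-1}$.

These formulas continue all derivatives of order at most $k$ meromorphically. By the identity theorem they remain the derivatives of the continuation of \eqref{eq:tailop}, and the claim follows. The poles are simple and lie at the points $\kappa+l$. The residues involve only finitely many Taylor coefficients of $F$ at $\bar{\mathbf a}$, so they have finite rank.

\emph{Step 4.} Put $f_R=f-\sum_jc_j\eta^{-\kappa_j-1}(1-\chi(\eta/R))$. By \eqref{eq:innov}, $\int(1+\eta)^J|f_R|\,d\eta\le CR^J$. Steps 1 and 3 therefore continue $\cP_s$ to a tame family, which by uniqueness does not depend on $R$. Choose $g\in C_c^\infty(0,\infty)$ with $\int(1+\eta)^J|f_R-g|\,d\eta\le R^{J-k}$. Then $\cP_s^g$ has principal bound $CR^J$, and $\cP_s-\cP_s^g$ has principal bound $CR^{J-k}$. Expanding the $d$-th power and using Step 2, we find that $\cP_s^d$ has principal bound $CR^{dJ-k}$. Since $R$ is arbitrary, every positive number is a principal bound of $\cP_s^d$.

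This has two consequences. First, $\cP_s^d$ is compact. Indeed, a bounded sequence in $C^k(K)$ has a subsequence which is Cauchy in $C^{k-1}(K)$, and the image of this subsequence is Cauchy in $C^k(K)$. Second, the norm of $\cP_s^d$ with respect to $\|\cdot\|_{s,k}$ is at most $1/2$ when $|\im s|$ is large. By the Fredholm theorem
$$(I-\cP_s)^{-1}=(I+\cP_s+\dots+\cP_s^{d-1})(I-\cP_s^d)^{-1}$$
is meromorphic. It is tame because $\|\cdot\|_{s,k}$ and the usual norm of $C^k(K)$ differ by a factor of at most $\ls^k$.
\end{proof}

\subsection{Mellin transforms}

\begin{proof}[Proof of Proposition \ref{prop:garch}]
Let $V$ have the law of the vectors in \eqref{eq:rec}, with first coordinate $V_1\ge a_0$. For $\re s<0$ put $\cM_sF=\E[V_1^sF(\bar V)]$. We show by induction on the integer $J\ge0$ that, for all large $k$, $\cM_s$ extends to a tame family of functionals on $C^k(K)$ in the half-plane $\re s<J$. This is clear for $J=0$.

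Let $J\ge1$, and put $V'=\mathbf A(\eta)V$ with $\eta$ an independent copy of $\xi_0^2$. Then $\varepsilon=a_0/V_1'\le1/b_1$. For $\re s<0$ we have $\E[(V_1')^sF(\bar V')]=\cM_s\cP_sF$, and by stationarity and \eqref{eq:rec}
$$\cM_sF=\E\big[(V_1')^s(1+\varepsilon)^sF\big(\bar V'/(1+\varepsilon)\big)\big].$$
For $-1<\re s<J$ Taylor's formula gives
$$(1+\varepsilon)^sF\big(u/(1+\varepsilon)\big)=F(u)+\sum_{j=1}^{J-1}\varepsilon^j\mathcal D_{s,j}F(u)+O\big(\ls^J\varepsilon^J\|F\|_{C^J}\big),$$
where $\mathcal D_{s,j}$ is a differential operator of order at most $j$ with coefficients polynomial in $s$ and $u$. Hence, for $-1<\re s<0$,
\begin{equation}\label{eq:mellin}
\cM_s(I-\cP_s)=\sum_{j=1}^{J-1}a_0^j\,\cM_{s-j}\cP_{s-j}\mathcal D_{s,j}+\mathcal R_s.
\end{equation}
The remainder $\mathcal R_s$ is holomorphic and $O(\ls^J)$ in $-1<\re s<J$, because $(V_1')^{s-J}$ is bounded there. By the induction hypothesis and Lemma \ref{lem:op}, the right side of \eqref{eq:mellin} is tame in this strip for large $k$. Composing with $(I-\cP_s)^{-1}$ completes the induction.

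Taking $F=1$ shows that $\E\sigma_0^{2s}$ has a tame continuation to the plane. By \eqref{eq:innov}, $\E|\xi_0|^{2s}-\sum_jc_j/(\kappa_j-s)$ extends to a bounded holomorphic function in $0<\re s<J$. Therefore $\E Y_0^s=\E\sigma_0^{2s}\,\E|\xi_0|^{2s}$ has a tame continuation $\Phi(s)$ to $\re s>0$.

Let $\kappa=\sup\{s:\E Y_0^s<\infty\}$. By Landau's theorem, the Mellin transform of a positive measure is singular at its abscissa of convergence. So if $\kappa<\infty$, then $\kappa$ is a pole of $\Phi$ and $\E Y_0^\kappa=\infty$. It follows that $\kappa>1$, and that $\kappa>2$ if $\E X_0^4<\infty$.

The function $\tilde\chi(w)=\int_0^\infty(1-\chi(y))y^{-w-1}\,dy$ is holomorphic for $\re w>0$ and decreases rapidly on vertical strips. For small $c>0$ Mellin inversion gives
$$\mu-\mu_k=\frac1{2\pi i}\int_{\re w=c}\tilde\chi(w)\,2^{-kw}\,\Phi(1+w)\,dw.$$
Take any $\gamma>2$ such that $\Phi$ has no pole with real part $\gamma$, and move the contour to $\re w=\gamma-1$. The new integral is $O(2^{(1-\gamma)k})$. Each of the finitely many poles $w_j$ which are crossed contributes a polynomial in $k$ times $2^{-kw_j}$. Taking real parts and collecting equal bases, we obtain (E).

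For (D), taking expectations in \eqref{eq:garch} shows that $\sum_{i=1}^d(a_i+b_i)<1$. Replace $(\xi_i)_{i\le0}$ by an independent copy, and mark the resulting process with a tilde. For $n\ge1$ put $\delta_n=\E|Y_n-\tilde Y_n|=\E|\sigma_n^2-\tilde\sigma_n^2|$. Then $\delta_n\le\sum_{i=1}^d(a_i+b_i)\delta_{n-i}$ for $n>d$, so $\delta_n$ decays geometrically. For $F$ and $G$ as in (D),
$$|\Cov(F,G)|=|\E F(G-\tilde G)|\le\sum_{n\ge k}\delta_n.$$

Finally, let $\E X_0^4<\infty$. The $Y_i$ are nondecreasing functions of the independent variables $\xi_j^2$. They are therefore associated, as observed in \cite{TD} for $p=q=1$. Hence $\tau^2\ge\Var Y_0>0$, and (M) holds for $2<r<\kappa$.
\end{proof}

\section{Resampling}\label{sec:4}

This section provides two randomizations. The first turns independent small summands into a variable with known law. The second turns a dependent sequence into independent blocks.

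\subsection{Stable randomization}

Fix $\fp\in(1,2)$. For $0<h\le1$ let $G_h$ and $g_h$ be the distribution function and the density with Fourier transform $\exp(-t^2/2-|ht|^\fp)$. For a finite real sequence $x=(x_j)$ define
\begin{equation}\label{eq:fx}
f_x(y)=\prod_j\Big(1-x_j\frac d{dy}\Big)g_h(y).
\end{equation}
Its Fourier transform is $\prod_j(1+itx_j)\exp(-t^2/2-|ht|^\fp)$, so $f_x$ has integral $1$. The stable component serves to make it nonnegative.

\begin{lemma}\label{lem:pos}
There is $c_\fp>0$ with the following property. If
\begin{equation}\label{eq:small}
v:=\sum_jx_j^2\le1\qquad\text{and}\qquad\sum_j|x_j|^3\le c_\fp h^3,
\end{equation}
then $f_x$ is the density of $\sum_jx_j+\sqrt{1-v}\,Z+hZ'$. Here $Z$ and $Z'$ are independent, $Z$ is standard normal, and the density of $Z'$ is at most twice the stable density with Fourier transform $e^{-|t|^\fp}$.
\end{lemma}

\begin{proof}
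For real $y$ put $\varrho(y)=\log(1+iy)-iy-y^2/2$. Then $\re\varrho\le0$, $|\varrho'''|\le2$, and $\varrho,\varrho',\varrho''$ vanish at $0$. With $R(t)=\sum_j\varrho(tx_j/h)$, the Fourier transform of $f_x$ equals
$$e^{it\sum_jx_j}\;e^{-(1-v)t^2/2}\;e^{R(ht)-|ht|^\fp}.$$
It suffices to show that $e^{R(t)-|t|^\fp}$ is the characteristic function of a variable $Z'$ as stated.

Put $L=h^{-3}\sum_j|x_j|^3$ and assume $L\le1$. Then $\re R\le0$ and $|R^{(k)}(t)|\le2L|t|^{3-k}$ for $0\le k\le3$. Hence $\Psi(t)=(e^{R(t)}-1)e^{-|t|^\fp}$ satisfies
$$|\Psi^{(k)}(t)|\le CL|t|^{3-k}e^{-|t|^\fp/2}\qquad(t\ne0,\ 0\le k\le3).$$
Three integrations by parts, which leave no boundary terms at $0$, show that the inverse Fourier transform of $\Psi$ is bounded by $CL(1+|y|)^{-3}$. It is real because $\Psi(-t)=\overline{\Psi(t)}$, and its integral is $\Psi(0)=0$. The stable density is continuous, positive and asymptotic to a multiple of $|y|^{-1-\fp}$. It therefore dominates $CL(1+|y|)^{-3}$ when $L$ is small enough.
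\end{proof}

\begin{proposition}\label{prop:pivot}
Let $x_1,x_2,\dots$ be i.i.d., and let $\Pi$ be an independent Poisson variable with mean $\lambda$, where $\lambda\E x_1^2\le1$. Put $x=(x_1,\dots,x_\Pi)$ and $\beta=\lambda\E x_1$. Let $\cE$ be an event, determined by $x$, on which \eqref{eq:small} holds. Suppose that on $\cE$ the variable $W$ has conditional density $f_x$ given $x$. Then for all Borel sets $E$
$$\Big|\PP(W-\beta\in E)-\int_Eg_h\Big|\le Ch^{-1/2}\,\PP(\cE^c)^{1/4},$$
where $C$ depends only on $\fp$.
\end{proposition}

\begin{proof}
The generating function of the Poisson law gives
$$\E\prod_{j\le\Pi}(1+itx_j)=e^{it\beta},\qquad \E\prod_{j\le\Pi}|1+itx_j|^2=e^{\lambda t^2\E x_1^2}\le e^{t^2}.$$
By the Cauchy--Schwarz inequality, the Fourier transforms of $\E[\mathbf 1_\cE f_x(y)]$ and $g_h(y-\beta)$ differ by at most $\PP(\cE^c)^{1/2}e^{-|ht|^\fp}$. So the two functions differ uniformly by at most $\varepsilon=Ch^{-1}\PP(\cE^c)^{1/2}$. Since $g_h$ has mass at most $C/T$ outside $[-T,T]$,
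$$\PP(W-\beta\in E)\ge\int_Eg_h-C/T-2T\varepsilon.$$
Optimize over $T$, and apply the same bound to the complement of $E$.
\end{proof}

\subsection{Resampling of dependent sequences}\label{sec:4.2}

From now on $\ell=\log n$, and a quantity is called \emph{negligible} if it is $O(n^{-A})$ for every $A$. Put
$$m=\lceil\ell^4\rceil,\qquad m'=\lceil\ell^3\rceil,\qquad N=\lfloor n/(m+m')\rfloor.$$
Take $N$ consecutive blocks $\mathcal I_1,\dots,\mathcal I_N\subset\{1,\dots,n\}$ of length $m$, separated by gaps of length $m'$. Define the vectors $B_j=(B_{j,k})_{1\le k\le\ell}$ by
$$B_{j,k}=\frac1m\sum_{i\in\mathcal I_j}\psi_k(Y_i)+\varepsilon_{j,k}.$$
The $\varepsilon_{j,k}$ are independent of each other and of the data, with density $n(1-n|y|)_+$. Thus $\E B_{j,k}=\mu_k$.

\begin{lemma}\label{lem:indep}
Under {\rm(D)}, the total variation distance between the law of $(B_1,\dots,B_N)$ and the law of $N$ independent copies of $B_1$ is negligible.
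\end{lemma}

\begin{proof}
Let $\nu_j$ be the law of $(B_1,\dots,B_j)$. Let $B_j^0$ be the vector $B_j$ without the noise, and let $\varphi$ be the density of the noise vector. For a Borel set $E$ put $F_w=\PP((B_1,\dots,B_{j-1},w)\in E\mid Y_1,\dots,Y_n)$. Then
$$\nu_j(E)-(\nu_{j-1}\otimes\nu_1)(E)=\int\Cov\big(F_w,\varphi(w-B_j^0)\big)\,dw.$$
The $\psi_k$ have a common Lipschitz constant, and a shift by $t$ changes the density of $\varepsilon_{j,k}$ by at most $2n|t|$ in $L^1$. Hence $F_w\in[0,1]$ is a function of the first $j-1$ blocks which is $Cn\ell$-Lipschitz in each variable. The function $\varphi(w-B_j^0)$ of the $j$-th block is bounded and Lipschitz with constants at most $n^{C\ell}$. For large $n$ it vanishes unless all coordinates of $w$ lie in $[-n,n]$. By (D) the integral is at most $n^{C\ell}e^{-\ell^3/M}$ in absolute value. Now sum over $j\le N$.
\end{proof}

\section{Inference on the variance of GARCH processes}\label{sec:5}

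\subsection{The confidence interval}\label{sec:5.1}

Let $S$ be the shift of sequences, so that $(Q(S)c)_k=\sum_iQ_ic_{k+i}$ for a polynomial $Q(w)=\sum_iQ_iw^i$. Write $\|Q\|=\sum_i|Q_i|$. Put
\begin{gather*}
h=1/\ell,\qquad N_0=\lfloor N/\ell\rfloor,\qquad \lambda=N-2N_0,\\
D=\lceil(\log\ell)^{1/4}\rceil,\qquad k_1=\lfloor\ell/D\rfloor,\qquad k_2=\lfloor\log_2(\sqrt n\,\ell^{-9})\rfloor.
\end{gather*}
For large $n$ we have $k_1+2D+1\le k_2$ and $k_2+D^3\le\ell$, and the following steps make sense. For the remaining $n$ the interval is arbitrary.
\begin{enumerate}
\item From the first $N_0$ blocks compute
$$\hat\mu_k=\frac1{N_0}\sum_{j\le N_0}B_{j,k},\qquad \hat\tau^2=h+\frac m{N_0}\sum_{j\le N_0}(B_{j,k_2}-\hat\mu_{k_2})^2.$$
\item Among the real polynomials with $\deg Q\le D$, $\|Q\|\le D$ and $Q(1)=1$, let $Q$ be the lexicographically first minimizer of
\begin{equation}\label{eq:lp}
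\max_{k_1\le k\le k_1+D}\big|\big(Q(S)(S-1)\hat\mu\big)_k\big|.
\end{equation}
This is a linear program. Put $H=Q^{D^2}$.
\item Draw a Poisson variable $\Pi$ with mean $\lambda$. If $\Pi\le N-N_0$, put
$$x_j=\frac{\sqrt m}{\hat\tau\sqrt\lambda}\Big(\big(H(S)B_{N_0+j}\big)_{k_2}-\hat\mu_{k_2}\Big),\qquad 1\le j\le\Pi.$$
If moreover the function $f_x$ in \eqref{eq:fx} is nonnegative, draw $W$ from this density. In all other cases put $W=0$.
\item With $G_h(z_n)=1-\alpha/2$, let
$$L_n=\hat\mu_{k_2}+\frac{\hat\tau(W-z_n)}{\sqrt{m\lambda}},\qquad U_n=\hat\mu_{k_2}+\frac{\hat\tau(W+z_n)}{\sqrt{m\lambda}}.$$
\end{enumerate}
Note that $m\lambda/n\to1$ and $z_n\to z$. Since $D^3=o(\log\ell)$, we have for large $n$
\begin{equation}\label{eq:H}
H(1)=1,\qquad \deg H\le D^3,\qquad 2^{D^3}\|H\|\le\ell.
\end{equation}

\subsection{Extrapolation of truncated means}

The filtered truncated mean is $\mu_H=\sum_iH_i\mu_{k_2+i}$. The next lemma shows that only the remainder in (E) contributes to its bias.

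\begin{lemma}\label{lem:filter}
Assume {\rm(E)}, and let $n$ be large. If $|\hat\mu_k-\mu_k|\le n^{-1/3}$ for all $k\le k_2$, then
$$|\mu_H-\mu|\le C\ell\,2^{(1-\gamma)k_2}.$$
The constant $C$ and the threshold for $n$ depend only on $\gamma$, $M$ and $e$.
\end{lemma}

\begin{proof}
Put $\rho=2^{1-\gamma}$. By (E) and \eqref{eq:H},
$$|\mu_H-\mu-(H(S)e)_{k_2}|\le M\ell\rho^{k_2}.$$
Since $k_2\le\ell$, it suffices to show that $(H(S)e)_{k_2}$ is negligible. We may assume $e\ne0$. Let
$$Q_*(w)=\prod_j\Big(\frac{w-\zeta_j}{1-\zeta_j}\Big)^{1+\deg\pi_j},\qquad \nu=\deg Q_*.$$
This is the polynomial of least degree with $Q_*(S)e=0$ and $Q_*(1)=1$. It is real because $e$ is real. For large $n$ it is admissible in step (2).

We have $\rho^{k_1}=n^{-o(1)}\ge n^{-1/3}$, so $|\hat\mu_k-\mu-e_k|\le C\rho^{k_1}$ for $k_1\le k\le k_2$. The operator $S-1$ annihilates constants. Replacing $\hat\mu$ by $e$ therefore changes \eqref{eq:lp} by at most $CD\rho^{k_1}$, for every admissible polynomial. Comparing the minimizer $Q$ with $Q_*$, we obtain
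\begin{equation}\label{eq:resid}
\big|\big(Q(S)(S-1)e\big)_k\big|\le CD\rho^{k_1}\qquad(k_1\le k\le k_1+D).
\end{equation}

Put $Q_{*,j}(w)=Q_*(w)/(w-\zeta_j)$. Since $\zeta_j\ne1$, we have $(Q_{*,j}(S)(S-1)e)_k=C_j\zeta_j^k$ with a constant $C_j\ne0$. Applying $Q_{*,j}(S)$ to the sequence in \eqref{eq:resid} gives $|C_jQ(\zeta_j)\zeta_j^{k_1}|\le CD\rho^{k_1}$. As $|\zeta_j|>\rho$, there is $c>0$ such that for large $n$
$$|Q(\zeta_j)|\le CD(\rho/|\zeta_j|)^{k_1}\le n^{-c/D}.$$

Finally,
$$(H(S)e)_{k_2}=\sum_j\pi_j\Big(w\frac d{dw}\Big)\Big[Q(w)^{D^2}w^{k_2}\Big]\Big|_{w=\zeta_j}.$$
In each term of the Leibniz expansion at least $D^2-\nu$ factors $Q$ are not differentiated. Since $|\zeta_j|<1$, the sum is at most
$$C(D^4+k_2)^\nu\,n^{-c(D^2-\nu)/D}.$$
This is negligible because $D\to\infty$.
\end{proof}

\subsection{Coverage probabilities}

\begin{proof}[Proof of Theorem \ref{theo:general}]
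Throughout $n$ is large. Apply (D) to $Y_0$ and $Y_k$ clipped at $\pm e^{k/(4M)}$, and bound the effect of the clipping by (M). This shows that $\Cov(Y_0,Y_k)$ decays geometrically. In particular $m^{-1}\Var\sum_{i\le m}Y_i=\tau^2+O(1/m)$.

For a non-random polynomial $H$ satisfying \eqref{eq:H} put
$$Z_j(H)=\sqrt m\big((H(S)B_j)_{k_2}-\mu\big).$$
The $L^2$ distance of $Z_j(H)$ from $m^{-1/2}\sum_{i\in\mathcal I_j}(Y_i-\mu)$ is at most
$$\sqrt m\,\|H\|\big(\|Y_0\mathbf 1_{\{|Y_0|>2^{k_2}\}}\|_2+1/n\big)=O(n^{-c})$$
for some $c>0$. Together with $|\psi_k|\le2^{k+1}$ this gives, uniformly in $H$,
\begin{equation}\label{eq:Z}
\E Z_j(H)^2=\tau^2+O(\ell^{-4}),\qquad |Z_j(H)|\le C\sqrt n\,\ell^{-6}.
\end{equation}

The interval depends on the data only through the $B_j$. By Lemma \ref{lem:indep} we may assume, at a negligible cost, that these are the first $N$ terms of an infinite i.i.d.\ sequence.

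\emph{The first $N_0$ blocks.} Let $\cE_0$ be the event that
$$\max_{k\le k_2}|\hat\mu_k-\mu_k|\le n^{-1/3},\qquad \Big|\frac1{N_0}\sum_{j\le N_0}Z_j(1)^2-\E Z_1(1)^2\Big|\le\ell^{-2}.$$
We have $N_0\sim n\ell^{-5}$. For $k\le k_2$ we have $|B_{j,k}|\le\sqrt n$ and $\E B_{j,k}^2\le C$. The variables $Z_j(1)^2/N_0$ lie in $[0,C\ell^{-7}]$, and the sum of their means is bounded. Bernstein's inequality now gives $\PP(\cE_0^c)\le e^{-c\ell^3}$, which is negligible. Since $|\mu_{k_2}-\mu|\le M2^{(1-r)k_2}=o(n^{-1/2})$, on $\cE_0$
\begin{equation}\label{eq:pilot}
|\hat\mu_{k_2}-\mu|\le2n^{-1/3},\qquad \hat\tau^2=\tau^2+\ell^{-1}+O(\ell^{-2}).
\end{equation}

\emph{The remaining blocks.} Condition on values of $B_1,\dots,B_{N_0}$ in $\cE_0$. Then $H$, $\hat\tau$ and $\hat\mu_{k_2}$ are fixed, and the $x_j$ are i.i.d. Since $\lambda\sim n\ell^{-4}$, it follows from \eqref{eq:Z} and \eqref{eq:pilot} that
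$$|x_j|\le C\ell^{-4},\qquad \lambda\E x_1^2=1-\tau^{-2}\ell^{-1}+O(\ell^{-2}).$$
Let $\cE$ be the event that $|\Pi-\lambda|\le\lambda^{2/3}$ and $|\sum_{j\le\Pi}x_j^2-\lambda\E x_1^2|\le\ell^{-2}$. By the Poisson tail bound and Bernstein's inequality, $\PP(\cE^c)$ is negligible. On $\cE$ we have $\Pi\le N-N_0$, $\sum_jx_j^2\le1$ and $\sum_j|x_j|^3\le C\ell^{-4}\le c_\fp h^3$. By Lemma \ref{lem:pos}, $W$ is then drawn from $f_x$. By Proposition \ref{prop:pivot}, $W-\beta$ has the law $G_h$ up to a negligible error, where $\beta=\sqrt{m\lambda}(\mu_H-\hat\mu_{k_2})/\hat\tau$.

Put $\theta=\sqrt{m\lambda}(\mu_H-\mu)/\hat\tau$. Lemma \ref{lem:filter} gives
$$|\theta|\le C\sqrt n\,\ell\,(\sqrt n\,\ell^{-9})^{1-\gamma}\le C\Delta_n.$$
The events $\{\mu<L_n\}$ and $\{\mu>U_n\}$ equal $\{W-\beta>z_n-\theta\}$ and $\{W-\beta<-z_n-\theta\}$. Up to negligible errors, their conditional probabilities are
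\begin{equation}\label{eq:tails}
1-G_h(z_n-\theta)\qquad\text{and}\qquad1-G_h(z_n+\theta).
\end{equation}
Since $g_h$ is a convolution with the standard normal density, $g_h\le1$ and $|g_h'|\le1$. Hence each number in \eqref{eq:tails} is within $|\theta|$ of $\alpha/2$, and their sum is within $\theta^2$ of $\alpha$. All bounds are uniform on $\cE_0$, and integration gives the two inequalities of the theorem.

\emph{The endpoints.} On $\cE_0\cap\cE$ we have $\hat\tau\to\tau$ and $\sum_jx_j^2\to1$. So the half-length of $I_n$ is $(z\tau+o_P(1))/\sqrt n$, and $W-\sum_jx_j\to0$ in probability by Lemma \ref{lem:pos}. The centre of $I_n$ minus $\mu$ therefore equals
$$\Big(1-\frac\Pi\lambda\Big)(\hat\mu_{k_2}-\mu)+\frac1\lambda\sum_{j\le\Pi}\Big(\big(H(S)B_{N_0+j}\big)_{k_2}-\mu\Big)+o_P(n^{-1/2}).$$
The first term is $o_P(n^{-1/2})$ by \eqref{eq:pilot}. By Lemma \ref{lem:indep} these statements also hold under the true law of the data, to which we now return.

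By (M), $\max_{i\le n}|Y_i|\le2^{k_2}$ with probability tending to one. In that case no observation is truncated at the levels $k\ge k_2$. Since $H(1)=1$, the second term then equals
$$\frac1{m\lambda}\sum_{i\in\mathcal I}(Y_i-\mu)+O(\ell/n),$$
where $\mathcal I$ is the union of the $\Pi$ blocks used in step (3). This set is independent of the data, and $|\mathcal I|/n\to1$ in probability. So the last sum differs from $\bar Y_n-\mu$ by $\sum_iw_i(Y_i-\mu)$, with weights independent of the data and $\sum_iw_i^2=o_P(1/n)$. Given the weights, the variance of this difference is at most $C\sum_iw_i^2$. This proves \eqref{eq:eff}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:garch}]
By Proposition \ref{prop:garch}, Theorem \ref{theo:general} applies with arbitrarily large $\gamma$, and the interval does not depend on $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:infinite}]
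We may assume $\epsilon<1/4$. Use the construction of Section \ref{sec:5.1} with $k_2=\lfloor\frac\epsilon2\log_2n\rfloor$ and $\hat\tau=n^\epsilon$. The length is then non-random and $O(n^{\epsilon-1/2})$. Lemma \ref{lem:filter} remains true, with a threshold for $n$ depending also on $\epsilon$, since its proof uses only $k_1+2D+1\le k_2\le\ell$.

By Proposition \ref{prop:garch} and Lemma \ref{lem:indep} we may again take the $B_j$ independent. For $k\le k_2$ we have $|B_{j,k}|\le3n^{1/8}$. By Hoeffding's inequality, the hypothesis of Lemma \ref{lem:filter} fails with negligible probability. When it holds, $\theta$ is negligible, because $\gamma$ may be taken arbitrarily large.

Finally, $\lambda x_j^2\le C\ell^6n^{-\epsilon}$ always. So \eqref{eq:small} holds on the event $\{\Pi\le N-N_0\}$, whose complement has negligible probability. Proposition \ref{prop:pivot} gives \eqref{eq:tails} as before, and \eqref{eq:all} follows.
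\end{proof}

\section{Lower bounds}\label{sec:6}

The obstruction is a rare value of size $\sqrt n$ whose effect on the mean is offset by a small tilt of the rest of the distribution.

\begin{proof}[Proof of Theorem \ref{theo:lower}]
Choose a compact interval $K_0$ such that $P'=P_0(\,\cdot\mid K_0)$ is non-degenerate, and let $\mu'$ be the mean of $P'$. Let $v(y)$ be the positive multiple of $(y-\mu')\mathbf 1_{K_0}(y)$ with $\int v^2\,dP_0=1$. Then $\int v\,dP_0=0$ and $\rho:=\int yv\,dP_0>0$. For a constant $x\ge1$ to be chosen, put $y_n=\mu'+x\rho\sqrt n$ and
$$\Gamma_1=\frac{\delta_{y_n}-P'}n,\qquad \Gamma_2=\frac{vP_0}{\sqrt n},\qquad P_u=P_0+u(\Gamma_1-x\Gamma_2).$$
For large $n$ and $0\le u\le1$, $P_u$ is a probability measure with mean $\mu$, and $P_u\ge P_0/2$. It belongs to $\mathcal U$ for $u\le u_n=c_xn^{1-\gamma/2}$, with a suitable $c_x>0$.

Let $\phi:\R^n\to[0,1]$ be measurable, and put $g(u)=\int\phi\,dP_u^{\otimes n}$. The derivative $g^{(k)}(u)$ is a sum over ordered $k$-tuples of distinct coordinates, in each of which $P_u$ is replaced by $\Gamma_1$ or by $-x\Gamma_2$. The total variation norm of $\Gamma_1$ is at most $2/n$. Also $\Gamma_2=n^{-1/2}wP_u$ for a function $w$ with $\int w\,dP_u=0$ and $\int w^2\,dP_u\le2$. Hence the sum of $n^{-j/2}w(Y_{i_1})\cdots w(Y_{i_j})$ over distinct indices in any subset of $\{1,\dots,n\}$ has second moment at most $2^jj!$. For $k\le3$, the terms with $j$ factors $\Gamma_2$ therefore contribute at most $Cx^j$, with an absolute constant $C$. Thus $|g^{(k)}(u)|\le Cx^k$ for $k\le3$, and
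\begin{equation}\label{eq:der}
|g'(0)+x\E_0[\phi S_1]|\le C,\qquad |g''(0)-x^2\E_0[\phi S_2]|\le Cx.
\end{equation}
Here $\E_0$ refers to $P_0^{\otimes n}$, and
$$S_1=n^{-1/2}\sum_iv(Y_i),\qquad S_2=n^{-1}\sum_{i\ne j}v(Y_i)v(Y_j)=S_1^2-1+o_P(1).$$

Both $S_1$ and $S_2$ are bounded in $L^2$. The pair formed by $S_1$ and $T=\sqrt n(\bar Y_n-\mu)/\tau$ converges in law to a normal pair with unit variances and correlation $\rho/\tau$. Let $\varphi$ denote the standard normal density.

First let $\phi$ be the conditional probability of $\{\mu<L_n\}$ given the data. By \eqref{eq:eff}, $\phi-\mathbf 1_{\{T>z\}}\to0$ in probability, so $\E_0[\phi S_1]\to(\rho/\tau)\varphi(z)>0$. Fix $x$ large. By \eqref{eq:der}, the bound on $g''$ and $u_n\to0$, we have $|g'|\ge1$ on $[0,u_n]$ for large $n$. So one of $g(0)$ and $g(u_n)$ differs from $\alpha/2$ by at least $u_n/2$.

Next let $\phi$ be the conditional probability of $\{L_n\le\mu\le U_n\}$. Then $\phi-\mathbf 1_{\{|T|\le z\}}\to0$ in probability, and
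$$\E_0[\phi S_2]\to\frac{\rho^2}{\tau^2}\int_{-z}^z(t^2-1)\varphi(t)\,dt=-\frac{2\rho^2}{\tau^2}z\varphi(z)<0.$$
For large fixed $x$ we obtain in the same way $|g''|\ge1$ on $[0,u_n]$. Hence
$$|g(0)-2g(u_n/2)+g(u_n)|\ge u_n^2/4,$$
and one of these three values of $g$ differs from $1-\alpha$ by at least $u_n^2/16$.
\end{proof}

\end{document}
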